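\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\Ao}{\mathbf{A}}
\newcommand{\Wo}{\mathbf{W}}
\newcommand{\Mo}{\mathbf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Gr}{\mathbb{G}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\Om}{\Omega}
\newcommand{\ka}{\kappa}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
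\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inj}{inj}
\allowdisplaybreaks

\title{Sharp sampling exponents for inverse scattering\\ with compressed sensing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compressed sensing (CS) from indirect data, linear convergence rates follow from a source condition and restricted injectivity. This leaves open how many physical experiments are needed for these conditions to hold, and whether the restricted isometry property (RIP) predicts the right number. We answer both questions for three-dimensional inverse scattering at one frequency, in the Born approximation and with Gaussian source encoding. With high probability, $s^{2/5+\eps}$ experiments, times logarithmic factors, suffice for $\ell^1$ regularization to recover all $s$-sparse scatterers at a linear rate, with constants independent of $s$ and of the size of the scene. The exponent $2/5$ is sharp, even if the support is known. In contrast, the RIP requires at least a constant times $s^{1/2}$ experiments, however the sources are chosen, and this exponent is sharp as well. The proof combines Tao's bilinear restriction theorem with an embedding theorem valid for every forward operator that separates into a source factor and a receiver factor.
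\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers a signal $x_\star$ with at most $s$ nonzero entries from incomplete data $y^\delta=\Mo x_\star+z^\delta$, where $\norm{z^\delta}\le\delta$. There are two established routes to an error estimate of order $\delta$. One uses the restricted isometry property (RIP), which asks that $\norm{\Mo x}\asymp\norm{x}$ for all sparse $x$ \cite{CRT}. The other uses a source condition together with restricted injectivity \cite{GHS}. Ebner and Haltmeier \cite{EH} took the second route for indirect data, where $\Mo=\Ao\Wo$ consists of a forward operator $\Wo$ followed by a compression $\Ao$. They observed that the RIP should not be expected of $\Ao\Wo$, and left an RIP analysis of their methods for future work. Their results do not say how many measurements have to be taken. In this paper we determine that number for a basic problem of wave imaging, and find that the two routes lead to different powers of $s$.

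\subsection{Problem formulation}

In imaging with active sources, the complete data $\Wo x_\star$ form a Hilbert--Schmidt operator from a space $\mathbb U$ of sources to a space $\mathbb V$ of receiver signals. One experiment applies this operator to one source. Source encoding \cite{Krebs} saves experiments by firing random superpositions of all sources. The problem is then
\begin{equation}\label{eq:problem}
\text{Recover $x_\star$ from } y^\delta=\Ao\Wo x_\star+z^\delta,
\qquad \Ao h\coloneqq m^{-1/2}(hg_1,\dots,hg_m)\in\mathbb V^m,
\end{equation}
where $g_1,\dots,g_m$ are Gaussian white noises on $\mathbb U$. The normalization gives $\Ex\norm{\Ao h}^2=\norm{h}^2$, with $\norm{h}$ the Hilbert--Schmidt norm.

Linearized coefficient problems typically lead to \emph{separable} forward operators
\begin{equation}\label{eq:separable}
\Wo x=\sum_{\la\in\La}x_\la\,v_\la u_\la^*,\qquad u_\la\in\mathbb U,\quad v_\la\in\mathbb V .
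\end{equation}
Our main example is Born scattering at wave number one by point scatterers on a finite part $\La$ of a cubic grid in $\R^3$. Let $\Theta,\Om\subseteq\Sp$ be the sets of incident and observed directions. Then $\mathbb U=L^2(\Theta)$, $\mathbb V=L^2(\Om)$, and $\Wo x$ is the far field operator with kernel
\begin{equation}\label{eq:born}
(\Wo x)(\omega,\theta)=\hat x(\omega-\theta),\qquad
\hat x(\xi)\coloneqq\sum_\la x_\la e^{-i\xi\cdot\la}.
\end{equation}
Here $u_\la$ and $v_\la$ are the restrictions of $\theta\mapsto e^{-i\la\cdot\theta}$ to $\Theta$ and $\Om$. Each experiment illuminates the scene with a speckle field and records the far field on $\Om$.

\subsection{$\ell^1$ regularization without the RIP}

We reconstruct by minimizing
\begin{equation}\label{eq:tik}
\mathcal T_{\al,y^\delta}(x)\coloneqq\tfrac12\norm{\Ao\Wo x-y^\delta}^2+\al\norm{x}_1 .
\end{equation}
Three shapes of the support indicate, heuristically, what to expect. A \emph{cube} of $s$ points radiates about $s^{2/3}$ far field modes, so counting unknowns suggests $m\approx s^{1/3}$. A \emph{tube} of width $r$ and length $r^2$ radiates into one narrow beam with gain $r^2=s^{1/2}$. This destroys the upper bound in the RIP, but not the lower bound, because a few receiver directions can be ignored. Ignoring them is no longer possible for a \emph{cone} made of $r$ such tubes, since its directions fill a circle and a small crystal scatters only into finitely many circles. For the cone we have $r^2=s^{2/5}$.

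We show that no support is essentially worse than the cone. To this end we remove a set of receiver directions that depends on the support. This is done only in the proof; the functional \eqref{eq:tik} uses all data.

\subsection{Main results}

Let $N=|\La|$ and let the geometry satisfy Assumption~\ref{ass} below.
\begin{enumerate}[label=(\alph*)]
\item \textsc{Linear rates.} If $m\ge Cs^{2/5+\eps}\log^{12}N$, then with probability at least $1-e^{-cm}$ the minimizers of \eqref{eq:tik} with $\al=\delta/\sqrt s$ satisfy
\[
\norm{x_\al^\delta-x_\star}+\norm{\Wo x_\al^\delta-\Wo x_\star}\le C\delta
\]
simultaneously for all $s$-sparse $x_\star$ and all perturbations (Theorem~\ref{thm:rates}).
\item \textsc{Converse result.} If $m=o(s^{2/5})$, no reconstruction method for \eqref{eq:problem} achieves such an estimate with a bounded constant, even if it is given the support (Theorem~\ref{thm:converse}).
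\item \textsc{The RIP.} It holds with high probability for $m\ge Cs^{1/2}\log^{12}N$ (Corollary~\ref{cor:rip}), and it fails for every choice of $m=o(s^{1/2})$ sources (Theorem~\ref{thm:converse}).
\end{enumerate}
The sufficient conditions rest on Theorem~\ref{thm:embedding}, which applies to every separable operator, however ill-conditioned. It replaces the sparsity $s$ by the norms of two Gram matrices.

The closest general results are the RIP for repeated block diagonal matrices \cite{EYRW} and the sampling theory for inverse problems of \cite{AFST}; see \cite{Felisi} for photoacoustic tomography. They are based on the coherence of single basis elements. For the rank one operators in \eqref{eq:separable}, such bounds ask for $m\gtrsim s$ experiments. Coherence estimates for scattering are derived in \cite{Fannjiang}, and sketching of separable least squares problems is studied in \cite{CLNW}. In \cite{HRS}, a fixed sparse scene in a plane is recovered with about $s^{1/2}$ random antennas, up to logarithms. We are not aware of an earlier uniform and stable recovery result for \eqref{eq:problem}, \eqref{eq:born} with $m=o(s)$, nor of an earlier occurrence of the exponent $2/5$ in this problem. Gaps between the RIP and sparse recovery are known for matrices with heavy-tailed entries \cite{DLR}. Here the entries are Gaussian and the gap is caused by the forward operator.

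We use the chaos bound of \cite{KMR}, entropy duality \cite{Milman} and the bilinear restriction theorem \cite{Tao}. The decomposition in Lemma~\ref{lem:weight} comes from \cite{TVV}, and its use on thin sets is in the spirit of \cite{Erdogan}. Splitting a set into uniformly branching pieces is a standard device in fractal geometry; see \cite{KS}.

\section{Linear convergence rates}

All Hilbert spaces are complex and separable. We write $\phi_\la$ for the standard basis vectors, $\norm{\cdot}_\op$ for the operator norm and $|\Gamma|$ for the area of $\Gamma\subseteq\Sp$. A white noise $g$ has independent standard complex Gaussian coordinates in an orthonormal basis, so that $hg$ is almost surely defined for each Hilbert--Schmidt operator $h$. Except in Theorem~\ref{thm:embedding}, the operator $\Wo$ is \eqref{eq:born} and we assume the following.

\begin{ass}\label{ass}\mbox{}
\begin{enumerate}[label=(A.\arabic*),leftmargin=1.3cm]
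\item\label{a1} $\Theta,\Om$ are closed spherical caps with $\Theta\cap\Om=\Theta\cap(-\Om)=\emptyset$.
\item\label{a2} $\Gr=a\mathbb Z^3$, and the difference set $\Om^\circ-\Theta^\circ$ of the open caps contains a closed axis-parallel cube of side $2\pi/a$.
\item $\La\subseteq\Gr$ is any set of $N\ge3$ points.
\item $g_1,\dots,g_m$ are independent white noises on $L^2(\Theta)$.
\end{enumerate}
\end{ass}

Condition \ref{a2} says that the apertures resolve the grid. It holds for all sufficiently large $a$. The dual grid is $\Gr^*=(2\pi/a)\mathbb Z^3$. Constants $c,C>0$ may depend on $\Theta,\Om,a$ and on the parameters $\eps,\beta,\rho$ below, but never on $s$, $m$ or $\La$.

For $f\in L^2(\Sp)$, finite $S\subseteq\Gr$ and measurable $\Gamma\subseteq\Sp$ we set
\[
Ef(y)\coloneqq\int_{\Sp}f(\theta)e^{iy\cdot\theta}\,d\theta,\qquad
\nu(S,\Gamma)\coloneqq\sup\Bigl\{\sum_{\la\in S}|Ef(\la)|^2 \Bigm| f\in L^2(\Gamma),\ \norm f\le1\Bigr\}.
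\]
Modulating $f$ shows that $\nu(S+y,\Gamma)=\nu(S,\Gamma)$. For $\Om'\subseteq\Om$ and $\Theta'\subseteq\Theta$, we denote by $\Wo_{\Om',\Theta'}x$ the kernel \eqref{eq:born} multiplied by $\one_{\Om'\times\Theta'}$.

\subsection{Auxiliary estimates}

Partition $\Sp$ by radially projecting a fixed, sufficiently fine square mesh on the faces of $[-1,1]^3$. Dyadic subdivision of the squares gives families $\mathcal C_j$, $j\ge0$, of \emph{patches} of diameter $\asymp2^{-j}$. For $\ka,\ka'\in\mathcal C_j$ inside the same patch of $\mathcal C_0$, write $\ka\sim\ka'$ if their closures are disjoint while the closures of their parents meet.

Let $\Nc(K,\norm{\cdot},t)$ be the covering number at radius $t$, and $\Nc(K,T)$ the number of translates of $T$ needed to cover $K$. We use the following known results.
\begin{enumerate}[label=(R.\arabic*),leftmargin=1.3cm]
\item\label{r1} \emph{Dual Sudakov inequality} \cite{PT}. For $N\ge3$ unit vectors $u_\la$ and the unit ball $B$ of a Hilbert space, $\log\Nc(B,\max_\la|\inner{\cdot}{u_\la}|,t)\le Ct^{-2}\log N$.
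\item\label{r2} \emph{Entropy duality} \cite{Milman}. For symmetric convex bodies $K,T\subseteq\R^n$, $n\ge3$,
\[
\log\Nc(K,T)\le C(\log n)^2\log\Nc\bigl(T^\circ,(C\log n)^{-1}K^\circ\bigr).
\]
\item\label{r3} \emph{Suprema of chaos processes} \cite[Theorem 3.1 and (2.1)]{KMR}. Let $\mathcal B=-\mathcal B$ be a set of matrices with $\norm B\le d$ and $\norm B_\op\le d_0$ on $\mathcal B$, and let $\int_0^\infty\sqrt{\log\Nc(\mathcal B,\norm\cdot_\op,t)}\,dt\le\gamma$. For a standard Gaussian vector $g$ and $t>0$,
\[
\sup_{B\in\mathcal B}\bigl|\norm{Bg}^2-\norm B^2\bigr|\le C\gamma(\gamma+d)+t
\]
except with probability $2\exp(-c\min\{t^2d_0^{-2}(\gamma+d)^{-2},\,td_0^{-2}\})$.
\item\label{r4} \emph{Restriction estimates.} We have $\norm{Ef}_{L^4(\R^3)}\le C\norm f$ by the Stein--Tomas theorem \cite{Stein}. By the bilinear theorem for elliptic surfaces \cite{Tao} and parabolic rescaling \cite{TVV}, for $p>5/3$ and $\ka\sim\ka'$ in $\mathcal C_j$,
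\[
\norm{E(f\one_\ka)\,E(f\one_{\ka'})}_{L^p(\R^3)}\le C_p\,2^{j(4/p-2)}\norm{f\one_\ka}\norm{f\one_{\ka'}}.
\]
\end{enumerate}
We also use the Plancherel--P\'olya inequality $\norm F_{\ell^p(\Gr)}\le C\norm F_{L^p(\R^3)}$ for functions with spectrum in a fixed ball.

\begin{lemma}[Complete data]\label{lem:full}
There is $c_W>0$ with $c_W\norm x\le\norm{\Wo x}\le C\norm x$ for all $x\in\ell^2(\Gr)$. If $B\subseteq\Sp$ is a union of patches whose diameters sum to at most $\ell$, then
\begin{equation}\label{eq:thin}
\norm{\Wo_{\Om\cap B,\Theta}\,x}^2+\norm{\Wo_{\Om,\Theta\cap B}\,x}^2\le C\ell\norm x^2 .
\end{equation}
\end{lemma}

\begin{proof}
The pairs with $\omega-\theta=\xi$ are $(\zeta_\xi(t)+\xi/2,\zeta_\xi(t)-\xi/2)$, where $\zeta_\xi(t)$ traverses the circle of radius $(1-|\xi|^2/4)^{1/2}$ in $\xi^\perp$. The coarea formula gives
\begin{equation}\label{eq:coarea}
\int_{\Sp}\int_{\Sp}F(\omega,\theta)\,d\omega\,d\theta
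=\int_{|\xi|<2}\frac1{|\xi|}\int_0^{2\pi}F\bigl(\zeta_\xi(t)+\tfrac\xi2,\zeta_\xi(t)-\tfrac\xi2\bigr)\,dt\,d\xi .
\end{equation}
By \ref{a1}, both $|\xi|$ and the radius are bounded below on $\Om\times\Theta$. Hence $\norm{\Wo x}^2=\int|\hat x|^2w$ with a bounded, compactly supported density $w$. Restricting $\omega$ or $\theta$ to $B$ leaves a set of angles $t$ of measure at most $C\ell$, and thus a density at most $C\ell$. The density belonging to the open caps is lower semicontinuous and positive on the cube in \ref{a2}, so it is bounded below there. All claims follow from Parseval's identity for the $\Gr^*$-periodic function $\hat x$.
\end{proof}

The next lemma is standard; its first step is Maurey's sampling argument, as in the transfer principle of \cite{Oliveira}. Let $\sigma_s(x)$ be the $\ell^1$ distance from $x$ to the $s$-sparse vectors.

\begin{lemma}[From injectivity to rates]\label{lem:rates}
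Let $\Mo=\Ao\Wo$ satisfy $\norm{\Mo\phi_\la}\le C_0$ for all $\la\in\La$, and $\norm{\Mo x}\ge c_0\norm x$ for all $n$-sparse $x$, where $n\ge16(C_0/c_0)^2s$. If $\norm{y^\delta-\Mo x_\star}\le\delta$ and $\al=\delta/\sqrt s>0$, then every minimizer of \eqref{eq:tik} satisfies
\[
\norm{x_\al^\delta-x_\star}\le C\bigl(\delta+\sigma_s(x_\star)/\sqrt s\bigr),
\]
with $C$ depending only on $c_0$. If $x_\star$ is $s$-sparse, there is $\eta$ with $\norm\eta\le C\sqrt s$ such that $\Mo^*\eta=\sign(x_\star)$ on $\supp(x_\star)$ and $|\Mo^*\eta|\le1/3$ elsewhere.
\end{lemma}

\begin{proof}
For $z\neq0$, let $z'$ be the average of $n$ independent vectors that equal $\norm z_1\sign(z_\la)\phi_\la$ with probability $|z_\la|/\norm z_1$. Then $c_0^2\norm z^2\le\Ex\norm{\Mo z'}^2\le\norm{\Mo z}^2+C_0^2\norm z_1^2/n$, so
\begin{equation}\label{eq:nsp}
\norm z\le\norm{\Mo z}/c_0+\norm z_1/(4\sqrt s).
\end{equation}
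For $z=x_\al^\delta-x_\star$, minimality gives
$\frac12\norm{\Mo z}^2\le\delta\norm{\Mo z}+\al(2\sigma_s(x_\star)+2\sqrt s\norm z-\norm z_1)$.
With \eqref{eq:nsp} and Young's inequality we get
$\frac14\norm{\Mo z}^2+\frac\al2\norm z_1\le C\delta^2+2\al\sigma_s(x_\star)$.
This bounds both terms on the right of \eqref{eq:nsp}.

If $S=\supp(x_\star)$ has at most $s$ points, then \eqref{eq:nsp} implies
$\norm{z|_S}_1\le\frac{4\sqrt s}{3c_0}\norm{\Mo z}+\frac13\norm{z|_{\La\setminus S}}_1$ for all $z$.
The Hahn--Banach theorem, applied to $z\mapsto\inner z{\sign(x_\star)}$, yields $\eta$.
\end{proof}

\subsection{Separable forward operators}

In the following theorem $\La$ is any set of $N\ge3$ indices. Normalizing the factors in \eqref{eq:separable} amounts to a choice of weights in the $\ell^1$ norm.

\begin{theorem}[Embedding]\label{thm:embedding}
Let $\Wo$ have the form \eqref{eq:separable} with unit vectors $u_\la,v_\la$, and put
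\[
\tau(S)\coloneqq\Bigl\Vert\sum_{\la\in S}u_\la u_\la^*\Bigr\Vert_\op+\Bigl\Vert\sum_{\la\in S}v_\la v_\la^*\Bigr\Vert_\op .
\]
For $\rho\in(0,1)$, with probability at least $1-2e^{-cm}$, all $x\in\C^\La$ satisfy
\[
\bigl|\norm{\Ao\Wo x}-\norm{\Wo x}\bigr|\le\rho\norm{\Wo x}+C(\log N)^6\sqrt{\frac{\tau(\supp x)}m}\,\norm x .
\]
The constants depend only on $\rho$.
\end{theorem}

\begin{proof}
We may assume that the $u_\la$ span $\mathbb U$ and the $v_\la$ span $\mathbb V$, and we identify $\C^\La$ with $\R^{2N}$. Define
\[
K\coloneqq\conv\{x\mid\tau(\supp x)\norm x^2\le1\},\qquad T\coloneqq\{x\mid\norm{\Wo x}_\op\le1\}.
\]
The polar $K^\circ$ is the unit ball of $\norm f_*\coloneqq\max_{S\ne\emptyset}\tau(S)^{-1/2}\norm{f|_S}$. The polar $T^\circ$ is the convex hull of
\[
\mathcal F\coloneqq\bigl\{f_{u,v}=(\overline{\inner u{u_\la}}\inner v{v_\la})_{\la\in\La}\bigm|\norm u\le1,\ \norm v\le1\bigr\}.
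\]
By the definition of $\tau$ we have $\norm{f_{u,v}}_*\le1$, hence $K\subseteq T$, and
\[
\norm{f_{u,v}-f_{u',v'}}_*\le\max_\la|\inner{u-u'}{u_\la}|+\max_\la|\inner{v-v'}{v_\la}| .
\]
Thus \ref{r1} gives $\log\Nc(\mathcal F,\norm\cdot_*,t)\le Ct^{-2}\log N$.

We pass to the convex hull by the method of \cite{CKP}. For independent random signs $\epsilon_k$, the largest of the $N$ ratios $|\sum_k\epsilon_kf_k(\la)|/(\sum_k|f_k(\la)|^2)^{1/2}$ has mean at most $C\sqrt{\log N}$. Therefore
\begin{equation}\label{eq:type}
\Ex\Bigl\Vert\sum_k\epsilon_kf_k\Bigr\Vert_*
\le C\sqrt{\log N}\,\Bigl\Vert\Bigl(\sum_k|f_k|^2\Bigr)^{1/2}\Bigr\Vert_*
\le C\sqrt{\log N}\Bigl(\sum_k\norm{f_k}_*^2\Bigr)^{1/2}.
\end{equation}
Let $0<t<1$ and $q=\lceil\log_2(2/t)\rceil$. Taking differences of successive $2^{-j}$-nets, we see that $\mathcal F$ lies within $t/2$ of a sum $D_1+\dots+D_q$, where $\log|D_j|\le C4^j\log N$ and the elements of $D_j$ have norm at most $3\cdot2^{-j}$. By random sampling, symmetrization and \eqref{eq:type}, each point of $\conv D_j$ lies within $t/(2q)$ of an average of $\lceil Cq^24^{-j}t^{-2}\log N\rceil$ elements of $D_j$. Counting these averages gives
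\[
\log\Nc(T^\circ,tK^\circ)\le Cq^3t^{-2}(\log N)^2 .
\]
Now \ref{r2} yields $\log\Nc(K,tT)\le Ct^{-2}(\log N)^9$ for $1/N\le t\le1$. (If $T$ is unbounded, first intersect it with a large multiple of $K$.) For $t<1/N$ we use the volume bound $2N\log(3/t)$. Together,
\[
\int_0^\infty\sqrt{\log\Nc(\Wo K,\norm\cdot_\op,t)}\,dt\le C(\log N)^6 .
\]

Put $d=C_1(\log N)^6/\sqrt m$. Apply \ref{r3} to the block diagonal matrices $m^{-1/2}I_m\otimes\Wo x$ with $x\in K$ and $\norm{\Wo x}\le d$. We may take $d_0=d/\sqrt m$, $\gamma=Cd/C_1$ and $t=\rho^2d^2/2$. If $C_1$ is large in terms of $\rho$, then with probability at least $1-2e^{-cm}$ all these $x$ satisfy $|\norm{\Ao\Wo x}^2-\norm{\Wo x}^2|\le\rho^2d^2$, and hence $|\norm{\Ao\Wo x}-\norm{\Wo x}|\le\rho d$. The claim follows on dividing an arbitrary $x\ne0$ by $\max\{\norm{\Wo x}/d,\ \tau(\supp x)^{1/2}\norm x\}$.
\end{proof}

\begin{corollary}[RIP for scattering]\label{cor:rip}
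Let Assumption~\ref{ass} hold, $\rho\in(0,1)$ and $m\ge Cs^{1/2}\log^{12}N$. With probability at least $1-2e^{-cm}$, all $s$-sparse $x$ satisfy $|\norm{\Ao\Wo x}-\norm{\Wo x}|\le\rho\norm{\Wo x}$.
\end{corollary}

\begin{proof}
For $|S|\le s$, the Cauchy--Schwarz, Plancherel--P\'olya and Stein--Tomas inequalities give $\nu(S,\Sp)\le Cs^{1/2}$. Apply Theorem~\ref{thm:embedding} with $\rho/2$, and Lemma~\ref{lem:full}.
\end{proof}

\subsection{A weighted restriction estimate}

To get below $s^{1/2}$, we show that a set $S$ can radiate strongly only into few directions. A \emph{$j$-cube} is a set $a(2^jn+\{0,\dots,2^j-1\}^3)$ with $n\in\mathbb Z^3$. From now on $J\coloneqq\lceil\frac3{10}\log_2s\rceil$.

\begin{lemma}\label{lem:weight}
Let $2/5<\beta<1/2$. Let $S\subseteq\Gr$ have at most $s$ points, and at most $n_j$ points in each $j$-cube. Then there are numbers $\mu_\ka\ge0$, indexed by $\ka\in\mathcal C_1\cup\dots\cup\mathcal C_J$, such that
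\begin{align}
\sum_{\la\in S}|Ef(\la)|^2&\le Cs^\beta\Bigl(\norm f^2+\sum_\ka\mu_\ka\norm{f\one_\ka}^2\Bigr)&&\text{for all }f\in L^2(\Sp),\label{eq:major}\\
\#\{\ka\in\mathcal C_j\mid\mu_\ka>K\}&\le K^{-2}(2^{-j}n_j)^{1/2}&&\text{for all }K\ge1,\ 1\le j\le J.\label{eq:count}
\end{align}
\end{lemma}

\begin{proof}
Define $p\in(5/3,2)$ by $1/p=1-\beta$, and put $b_j=(2^{-j}n_j)^{1-2\beta}$. We first show
\begin{equation}\label{eq:refined}
\sum_{\la\in S}|Ef(\la)|^2\le Cs^\beta\Bigl(\norm f^2+\sum_{j=1}^Jb_j\Bigl(\sum_{\ka\in\mathcal C_j}\norm{f\one_\ka}^{2p}\Bigr)^{1/p}\Bigr).
\end{equation}
We may assume that $f$ is supported in one patch of $\mathcal C_0$. The Whitney decomposition gives $(Ef)^2=F_1+\dots+F_J+F'$. Here $F_j$ is the sum of $F_{\ka,\ka'}=E(f\one_\ka)E(f\one_{\ka'})$ over $\ka\sim\ka'$ in $\mathcal C_j$, and $F'$ is the sum over equal or adjacent patches in $\mathcal C_J$. Since $|F'|\le C4^{-J}\norm f^2$, we have $\norm{F'}_{\ell^1(S)}\le Cs^{2/5}\norm f^2$.

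For fixed $j$, the spectra $\ka+\ka'$ of the $F_{\ka,\ka'}$ lie in balls of radius $C2^{-j}$ whose doubles have bounded overlap. Choose kernels $\psi_{\ka,\ka'}$ whose Fourier transforms are translates and dilates of one smooth bump, equal to one on these balls and zero outside their doubles. Consider the map
\[
(G_{\ka,\ka'})\longmapsto\Bigl(\sum_{\ka\sim\ka'}\psi_{\ka,\ka'}*G_{\ka,\ka'}\Bigr)\Big|_S .
\]
Its norm from $\ell^2(L^2)$ to $\ell^2(S)$ is at most $C$, by bounded overlap and the Plancherel--P\'olya inequality. Its norm from $\ell^1(L^1)$ to $\ell^1(S)$ is at most $C8^{-j}n_j$, because $|\psi_{\ka,\ka'}(y)|\le C8^{-j}(1+2^{-j}|y|)^{-4}$. By interpolation, its norm from $\ell^p(L^p)$ to $\ell^p(S)$ is at most $C(8^{-j}n_j)^{1-2\beta}$. H\"older's inequality and \ref{r4} now give
\[
\norm{F_j}_{\ell^1(S)}\le s^\beta\norm{F_j}_{\ell^p(S)}
\le Cs^\beta(8^{-j}n_j)^{1-2\beta}\,4^{j(1-2\beta)}\Bigl(\sum_{\ka\in\mathcal C_j}\norm{f\one_\ka}^{2p}\Bigr)^{1/p},
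\]
which proves \eqref{eq:refined}.

It remains to make the right side linear in the quantities $\norm{f\one_\ka}^2$. Let $\mathcal M$ be the compact convex set of all $\mu\ge0$ with $\norm\mu_{\ell^{1/\beta}(\mathcal C_j)}\le b_j$ for $1\le j\le J$. Given finitely many functions $f_k$, apply \eqref{eq:refined} to $f=\sum_k\gamma_kf_k$ with independent standard Gaussians $\gamma_k$, and take expectations. Jensen's inequality, the bound $\Ex\norm{f\one_\ka}^{2p}\le C(\sum_k\norm{f_k\one_\ka}^2)^p$ and the duality of $\ell^p$ and $\ell^{1/\beta}$ show that, for some $\mu\in\mathcal M$,
\[
\sum_k\sum_{\la\in S}|Ef_k(\la)|^2\le Cs^\beta\sum_k\Bigl(\norm{f_k}^2+\sum_\ka\mu_\ka\norm{f_k\one_\ka}^2\Bigr).
\]
So every convex combination of the inequalities \eqref{eq:major}, which are affine in $\mu$, has a solution in $\mathcal M$. By the minimax theorem and compactness they have a common solution $\mu\in\mathcal M$.

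If $2^{-j}n_j\le1$, then $\mu_\ka\le1$ on $\mathcal C_j$ and \eqref{eq:count} is trivial. Otherwise it follows from Chebyshev's inequality, since $2<1/\beta<5/2$.
\end{proof}

\subsection{Restricted injectivity and error estimates}

Receiver directions can be discarded after the experiment. Incident directions cannot, because they have already been mixed by the codes. The last step of the next proof deals with this difficulty.

\begin{theorem}[Restricted injectivity]\label{thm:inj}
Let Assumption~\ref{ass} hold, $\eps>0$ and $m\ge Cs^{2/5+\eps}\log^{12}(Ns)$. With probability at least $1-e^{-cm}$, we have $\norm{\Ao\Wo\phi_\la}\le8\pi$ for all $\la\in\La$, and
\[
\norm{\Ao\Wo x}\ge\tfrac14c_W\norm x\qquad\text{for all $s$-sparse }x\in\C^\La .
\]
\end{theorem}

\begin{proof}
After renaming $\eps$ and enlarging $s$, we may assume that $\eps<1/10$, that $s$ is large in terms of $\eps$ and the geometry, and that
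\[
m\ge s^{\beta+8\eps}\log^{12}(Ns),\qquad\beta\coloneqq2/5+\eps .
\]
We write $X\lessapprox Y$ for $X\le C(\log s)^CY$. Let $x$ be a unit vector with support $S$, where $|S|\le s$.

\emph{Step 1: Uniform pieces.} We partition $S$ into sets $S_1,\dots,S_L$ with $L\lessapprox1$, and find numbers $n_{l,j}\le8^j$, such that
\begin{equation}\label{eq:uniform}
cs^{-3\eps}n_{l,j}\le|S_l\cap Q|\le n_{l,j}\qquad\text{for every $j$-cube $Q$ meeting $S_l$, } j\le J .
\end{equation}
Let $b=\lceil\eps\log_2s\rceil$. Split $S$ according to the value of $\lfloor\log_2|S\cap Q|\rfloor$ for the $b$-cube $Q$ containing a point. Split each class in the same way using $2b$-cubes, and continue for $\lceil1/\eps\rceil$ rounds. This produces at most $(1+\log_2s)^{\lceil1/\eps\rceil}$ classes. Later rounds do not cut the cubes of earlier ones. Hence, if $j$ is one of the multiples of $b$ used or zero, the nonzero counts in each final class agree up to a factor $2$. Intermediate values of $j$ lose a further factor of at most $8^b\le8s^{3\eps}$. Taking $n_{l,j}$ to be the largest count gives \eqref{eq:uniform}. Put $x_l=x\one_{S_l}$.

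\emph{Step 2: Bad directions.} Lemma~\ref{lem:weight}, applied to $S_l$, gives numbers $\mu_{l,\ka}$. Call $\ka$ \emph{$l$-bad of level $K$} if $K<\mu_{l,\ka}\le2K$, where $K\in\{s^\eps,2s^\eps,4s^\eps,\dots\}$. By \eqref{eq:count}, only $O(\log s)$ levels occur, and $\mathcal C_j$ contains at most $s^{-2\eps}2^j$ patches that are $l$-bad. Let $B_l$ be the union of the $l$-bad patches, and set
\[
B=B_1\cup\dots\cup B_L,\qquad\Om_0=\Om\setminus B,\qquad\Theta_0=\Theta\setminus B .
\]
The diameters of all bad patches sum to $\ell\lessapprox s^{-2\eps}$.

For each $l$, partition $\Theta\cap B$ into $\lessapprox1$ sets as follows. The first is $\Theta_l=(\Theta\cap B)\setminus B_l$. A point $\theta\in\Theta\cap B_l$ is assigned to $\Theta_{l,j,K}$ if $K$ is the largest level of an $l$-bad patch containing $\theta$, and $j$ is the first generation in which such a patch of level $K$ occurs. Each direction lies in only one patch per generation, so \eqref{eq:major} implies
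\begin{equation}\label{eq:nu}
\nu(S_l,\Sp\setminus B_l)\lessapprox s^{\beta+\eps},\qquad\nu(S_l,\Theta_{l,j,K})\lessapprox Ks^\beta .
\end{equation}

\emph{Step 3: One event for all supports.} Call a pair $(\Om',\Theta')$ \emph{admissible} if it equals $(\Om,\Theta)$ or if, for some $S$, it is one of
\[
(\Om_0,\Theta_0),\qquad(\Om_0,\Theta_l),\qquad(\Om_0\cap\ka,\Theta_{l,j,K})\quad\text{with }\ka\in\mathcal C_j .
\]
These pairs are determined by the list of bad triples $(l,\ka,K)$. For large $s$, that list has at most $s^{3/10}$ entries, each taken from a fixed set of at most $s$ triples. So there are at most $\exp(Cs^{3/10}\log s)=e^{o(m)}$ admissible pairs.

Let $\La'$ consist of the grid points within distance $s$ of $\La$, so that $|\La'|\le CNs^3$. Apply Theorem~\ref{thm:embedding} on $\La'$, with $\rho=1/2$, to $(|\Om'||\Theta'|)^{-1/2}\Wo_{\Om',\Theta'}$, ignoring pairs with a null set. By a union bound, the following holds with probability at least $1-e^{-cm}$. For every admissible pair, with $\Wo'=\Wo_{\Om',\Theta'}$, and every $z$ supported in a set $T\subseteq\La'$,
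\begin{equation}\label{eq:event1}
\bigl|\norm{\Ao\Wo'z}-\norm{\Wo'z}\bigr|\le\tfrac12\norm{\Wo'z}
+C\Bigl(\frac{|\Theta'|\,\nu(T,\Om')+|\Om'|\,\nu(T,\Theta')}{s^{\beta+8\eps}}\Bigr)^{1/2}\norm z .
\end{equation}
We may also require that, for all admissible pairs,
\begin{equation}\label{eq:event2}
\norm{\Ao\Wo'\phi_\la}\le4\pi\bigl(2+\dist(\la,\La)\bigr)\qquad\text{for all }\la\in\Gr .
\end{equation}
Indeed, the left side is at most $4\pi m^{-1/2}$ times the norm of a standard Gaussian vector in $\C^m$. So \eqref{eq:event2} fails for a given pair with probability at most $\sum_\la e^{-m(1+\dist(\la,\La))^2}\le CNe^{-m}$. The event just described does not depend on $x$, and it includes the asserted bound on the columns. We work on it from now on.

\emph{Step 4: Good incident directions.} Discarding receivers decreases the norm. Therefore
\begin{equation}\label{eq:split}
\norm{\Ao\Wo x}\ge\norm{\Ao\Wo_{\Om_0,\Theta_0}x}-\sum_l\norm{\Ao\Wo_{\Om_0,\Theta_l}x_l}-\sum_{l,j,K}\norm{\Ao\Wo_{\Om_0,\Theta_{l,j,K}}x_l}.
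\end{equation}
Summing \eqref{eq:nu} over $l$ gives $\nu(S,\Sp\setminus B)\lessapprox s^{\beta+\eps}$. Lemma~\ref{lem:full} gives $\norm{\Wo_{\Om_0,\Theta_0}x}\ge c_W-C\sqrt\ell$. By \eqref{eq:event1}, the first term on the right of \eqref{eq:split} is thus at least $c_W/3$ for large $s$. In the same way, \eqref{eq:thin}, \eqref{eq:nu} and \eqref{eq:event1} show that each term of the first sum is $\lessapprox s^{-\eps}$. Both sums have $\lessapprox1$ terms. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\norm{\Ao\Wo_{\Om_0,\Theta'}x_l}\lessapprox s^{-\eps}\qquad\text{for }\Theta'=\Theta_{l,j,K}\ne\emptyset .
\end{equation}

\emph{Step 5: Bad incident directions.} By \eqref{eq:count}, the set $\Theta'$ is covered by $k\ge1$ patches of $\mathcal C_j$, where
\begin{equation}\label{eq:k}
k^2\le K^{-4}\,2^{-j}n_{l,j}.
\end{equation}
We treat each receiver patch $\ka\in\mathcal C_j$ separately and put $\Wo_\ka=\Wo_{\Om_0\cap\ka,\Theta'}$. This operator sees only the frequencies in $\ka-\Theta'$. Take the indicator function of the $2^{-j}$-neighborhood of $\ka-\Theta'+\Gr^*$ and convolve it with a standard mollifier of radius $2^{-j}$. The result is a periodic function $\chi_\ka(\xi)=\sum_{y\in\Gr}d_\ka(y)e^{-i\xi\cdot y}$ that equals one on $\ka-\Theta'$ and satisfies
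\[
\sum_{\ka\in\mathcal C_j}\chi_\ka^2\le Ck,\qquad|d_\ka(y)|\le C_q(1+2^{-j}|y|)^{-q}\quad\text{for every }q .
\]
The first bound holds because a given frequency, together with one of the $k$ incident patches, leaves only boundedly many possibilities for the dual grid point and for $\ka$.

Let $R=as^\eps2^{j+1}$, and write $d_\ka*x_l=z_\ka+e_\ka$, where $z_\ka$ comes from the coefficients with $|y|\le R$. Then $\Wo_\ka x_l=\Wo_\ka z_\ka+\Wo_\ka e_\ka$. Choosing $q$ large and using Parseval's identity, we obtain
\begin{equation}\label{eq:pieces}
\sum_{\la\in\Gr}|e_\ka(\la)|\bigl(2+\dist(\la,\La)\bigr)\le Cs^{-2},\qquad\sum_{\ka\in\mathcal C_j}\norm{z_\ka}^2\le Ck .
\end{equation}
By \eqref{eq:event2}, both $\Wo_\ka e_\ka$ and $\Ao\Wo_\ka e_\ka$ have norm at most $Cs^{-2}$. (Here $\Ao$ may be applied termwise for all $x_l$ at once: by linearity only finitely many almost sure identities are involved.)

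Each $z_\ka$ is supported in the set $T\subseteq\La'$ of grid points within distance $R$ of $S_l$. By \eqref{eq:uniform}, every point of $T$ has at least $cs^{-3\eps}n_{l,j}$ points of $S_l$ within distance $2R$. Hence
\[
\one_T\le\frac{Cs^{3\eps}}{n_{l,j}}\sum_{y\in\Gr,\,|y|\le2R}\one_{S_l+y},
\qquad\text{and so}\qquad
\nu(T,\Gamma)\le\frac{Cs^{6\eps}8^j}{n_{l,j}}\,\nu(S_l,\Gamma)
\]
for every $\Gamma$. We have $|\Theta'|\le Ck4^{-j}$, $|\ka|\le C4^{-j}$ and $K\ge s^\eps$. Thus \eqref{eq:nu} gives
\[
|\Theta'|\,\nu(T,\Om_0\cap\ka)+|\Om_0\cap\ka|\,\nu(T,\Theta')\lessapprox s^{\beta+6\eps}\,\frac{Kk2^j}{n_{l,j}} .
\]
Apply \eqref{eq:event1} to each $z_\ka$, square, and sum over the at most $Cs$ patches $\ka$. With \eqref{eq:pieces} this yields
\[
\norm{\Ao\Wo_{\Om_0,\Theta'}x_l}^2=\sum_{\ka\in\mathcal C_j}\norm{\Ao\Wo_\ka x_l}^2
\lessapprox\norm{\Wo_{\Om_0,\Theta'}x_l}^2+s^{-2\eps}\,\frac{Kk^22^j}{n_{l,j}}+s^{-3}.
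\]
The first term is $\lessapprox s^{-2\eps}$ by \eqref{eq:thin}, and the fraction is at most $K^{-3}\le1$ by \eqref{eq:k}. This proves \eqref{eq:goal}.
\end{proof}

We arrive at the main error estimate.

\begin{theorem}[Linear rates]\label{thm:rates}
Let Assumption~\ref{ass} hold, $\eps>0$, $1\le s\le N$ and
\[
m\ge Cs^{2/5+\eps}\log^{12}N .
\]
Then, with probability at least $1-e^{-cm}$, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item For all $x_\star\in\C^\La$, all $\delta>0$, all $y^\delta$ with $\norm{y^\delta-\Ao\Wo x_\star}\le\delta$, and all minimizers $x_\al^\delta$ of \eqref{eq:tik} with $\al=\delta/\sqrt s$,
\[
\norm{x_\al^\delta-x_\star}+\norm{\Wo x_\al^\delta-\Wo x_\star}\le C\Bigl(\delta+\frac{\sigma_s(x_\star)}{\sqrt s}\Bigr).
\]
\item Every $s$-sparse $x_\star$ satisfies the source condition $(\Ao\Wo)^*\eta\in\partial\norm{x_\star}_1$ with $\norm\eta\le C\sqrt s$ and $|(\Ao\Wo)^*\eta|\le1/3$ off the support. Moreover, $\Ao\Wo$ is injective on the vectors supported in $\supp(x_\star)$.
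\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:inj} with a fixed multiple of $s$ in place of $s$, and then Lemmas~\ref{lem:rates} and~\ref{lem:full}.
\end{proof}

\section{Necessary conditions}

We now show that neither $2/5$ nor $1/2$ can be lowered. The quality of restricted injectivity on a set $S\subseteq\La$ is measured by
\[
\inj(S)\coloneqq\min\{\norm{\Ao\Wo x}\mid x\in\C^S,\ \norm x=1\}.
\]

\subsection{Auxiliary results}

The first lemma bounds this random quantity by a deterministic one.

\begin{lemma}\label{lem:ridge}
For every unit vector $x\in\C^S$ we have $(\Ex\inj(S))^2\le C\,\Phi_m(x,S)$, where
\[
\Phi_m(x,S)\coloneqq\int_\Theta\min_{z\in\C^S}\Bigl(\int_\Om|\hat x(\omega-\theta)-\hat z(\omega)|^2\,d\omega+m\norm z^2\Bigr)\,d\theta .
\]
\end{lemma}

\begin{proof}
Restrict $\Wo$ to $\C^S$ and, using Lemma~\ref{lem:full}, rescale it by a constant so that it is a contraction. Put $h_\la=\Wo\phi_\la$, $\Sigma=\sum_{\la\in S}h_\la h_\la^*$, $H=(I+\Sigma/m)^{-1}\Wo x$ and
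\[
\varrho^2\coloneqq\inner H{\Wo x}=\norm H^2+\frac1m\sum_{\la\in S}\norm{h_\la^*H}^2 .
\]
The operator $\Sigma$ is a fixed multiple of $VV^*$, where $Vz=\hat z|_\Om$. Applying the identity $\inner{(I+VV^*/t)^{-1}f}f=\min_z(\norm{f-Vz}^2+t\norm z^2)$ to $f=\hat x(\cdot-\theta)$ and integrating over $\theta$ gives $\varrho^2\le C\Phi_m(x,S)$.

Define a random correction $z\in\C^S$ by $z_\la=\frac1m\sum_{l=1}^m\inner{Hg_l}{h_\la g_l}$. Its mean is $\Wo^*H$, and $z_\la$ has variance $\norm{h_\la^*H}^2/m$. Thus $\Ex\norm z^2\le\varrho^2$. Let $g_{lk}$ be the coordinates of $g_l$ in an orthonormal basis $(f_k)$ of the span of the $u_\la$. Then
\[
(\Wo z)g_i=\frac1m\sum_{l,p,q,k}T_{pqk}\,\overline{g_{lp}}\,g_{lq}\,g_{ik},
\qquad T_{pqk}\coloneqq\sum_{\la\in S}(h_\la^*H)_{pq}\,h_\la f_k .
\]
Write $\overline{g_{lp}}g_{lq}g_{ik}=\delta_{pq}g_{ik}+\delta_{li}\delta_{pk}g_{lq}+w_{lpqk}$, where $w_{lpqk}$ is the Wick product. This gives
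\[
(\Wo z)g_i=(\Wo\Wo^*H)g_i+\tfrac1m\Sigma Hg_i+r_i ,
\]
where $r_i$ is orthogonal to all linear functions of the $g_l$. Wick products are mutually orthogonal up to exchanging the two unconjugated factors. Since $\Wo$ is a contraction,
\[
\Ex\norm{r_i}^2\le\frac2m\sum_{p,q,k}\norm{T_{pqk}}^2\le\frac2m\sum_{\la\in S}\norm{h_\la^*H}^2 .
\]
Because $\Wo x=H+\Sigma H/m$, we have $(\Wo(x-z))g_i=(H-\Wo\Wo^*H)g_i-r_i$, and hence $\Ex\norm{\Ao\Wo(x-z)}^2\le2\varrho^2$. Finally,
\[
\inj(S)\le\norm{\Ao\Wo(x-z)}+\inj(S)\norm z,\qquad\Ex\inj(S)^2\le\Ex\norm{\Ao\Wo x}^2\le1 .
\]
The Cauchy--Schwarz inequality gives $\Ex\inj(S)\le(\sqrt2+1)\varrho$.
\end{proof}

The obstruction is a small crystal together with the cones of its Bragg reflections.

\begin{lemma}\label{lem:cone}
For integers $r\ge1$ there are sets $S_r\subseteq\Gr$, contained in the ball of radius $Cr^2$ about the origin and with $|S_r|\le Cr^5$, and unit vectors $x_r\in\C^{S_r}$, such that $\Phi_m(x_r,S_r)\to0$ whenever $r\to\infty$ and $m=o(r^2)$.
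\end{lemma}

\begin{proof}
The set $Z=\Gr^*\cap(\Om-\Theta)$ is finite and nonempty, and $0<|\zeta|<2$ for $\zeta\in Z$ by \ref{a1}. The sets $\Gamma_\zeta=\{\theta\in\Sp\mid|\theta+\zeta|=1\}$, $\zeta\in Z$, are distinct nondegenerate circles. Let $S_r$ consist of the grid points within distance $3ar$ of the cones
\[
\{t\omega\mid0\le t\le4ar^2,\ \omega\in\Gamma_\zeta+\zeta\},\qquad\zeta\in Z .
\]
Then $|S_r|\le Cr^5$. Let $x=x_r$ equal $r^{-3/2}$ on $a\{0,\dots,r-1\}^3$ and zero elsewhere.

Fix $K\ge1$ and let $r$ be large. Call $(\omega,\theta)\in\Om\times\Theta$ \emph{resonant} if $\dist(\omega-\theta,\Gr^*)\le K/r$; the nearest dual grid point then belongs to $Z$. The function $|\hat x|^2$ is a product of Fej\'er kernels, and the density in \eqref{eq:coarea} is bounded on $\Om\times\Theta$. So the integral of $|\hat x(\omega-\theta)|^2$ over the nonresonant pairs is at most $C/K$.

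For a resonant pair, $\theta$ lies in one of the bands $\{\theta\mid||\theta+\zeta|-1|\le K/r\}$, which have width $O(K/r)$ around $\Gamma_\zeta$. Two of the circles share at most two points, so two bands overlap in area $o(1/r)$. For each $\theta$, the resonant directions $\omega$ have area at most $CK^2/r^2$, and $|\hat x|^2\le r^3$. Hence the resonant pairs with $\theta$ in more than one band contribute $o(1)$ to $\norm{\Wo x}^2$.

We now choose a competitor $z$ in the definition of $\Phi_m$ for each $\theta$. If $\theta$ does not lie in exactly one band, take $z=0$. If it lies only in the band of $\zeta$, pick $\omega_\theta\in\Gamma_\zeta+\zeta$ with $|\omega_\theta-\theta-\zeta|\le CK/r$. Let $n=\lceil r/K^3\rceil$, and for $t=1,\dots,n$ let $y_t$ be a grid point nearest to $4art\,\omega_\theta$. Define
\[
z_\la=\frac1n\sum_{t=1}^ne^{i\omega_\theta\cdot y_t}\,e^{i\theta\cdot(\la-y_t)}\,x_{\la-y_t}.
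\]
The summands have disjoint supports in $S_r$, so $\norm z^2=1/n$, and
\[
\hat z(\omega)=\hat x(\omega-\theta)\cdot\frac1n\sum_{t=1}^ne^{i(\omega_\theta-\omega)\cdot y_t}.
\]
The last factor has modulus at most one. If $(\omega,\theta)$ is resonant, then $|\omega-\omega_\theta|\le CK/r$. Since $(\omega_\theta-\omega)\cdot\omega_\theta=|\omega_\theta-\omega|^2/2$, all phases are then at most $C(nK^2/r+K/r)\le C/K$ in modulus. The bands have total area at most $CK/r$, and so
\[
\Phi_m(x_r,S_r)\le\frac CK+o(1)+\frac{CKm}{rn}\le\frac CK+o(1)+\frac{CK^4m}{r^2}.
\]
Let $r\to\infty$ and then $K\to\infty$.
\end{proof}

\subsection{Main result}

\begin{theorem}[Converse results]\label{thm:converse}
Let Assumption~\ref{ass} hold, and let $\La$ contain all grid points of norm at most $Cs^{1/2}$.
\begin{enumerate}[label=(\alph*)]
\item There are deterministic sets $S=S(s)\subseteq\La$ with $|S|\le s$ such that $\Ex\inj(S)\to0$ whenever $s\to\infty$ and $m=o(s^{2/5})$. Any reconstruction map $\Delta$ with $\norm{\Delta(y^\delta)-x_\star}\le D\delta$ for all $x_\star\in\C^S$, $\delta\ge0$ and $\norm{y^\delta-\Ao\Wo x_\star}\le\delta$ has $D\ge1/\inj(S)$. Thus $D\to\infty$ in probability.
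\item Let the sources $g_1,\dots,g_m$ be arbitrary, random or not. If $c_1\norm x\le\norm{\Ao\Wo x}\le c_2\norm x$ for all $s$-sparse $x$, then $m\ge c\,(c_1/c_2)^2s^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $S=S_r$ with $r=\lfloor cs^{1/5}\rfloor$, and apply Lemmas~\ref{lem:ridge} and~\ref{lem:cone}. If $x$ attains the minimum defining $\inj(S)$, then the data $y^\delta=0$ are compatible with both $x$ and $-x$ at noise level $\delta=\inj(S)$. One of the two errors is at least one.

(b) We may assume that $s$ is large. Fix $\omega_0\in\Om^\circ$, and let $T$ be the set of grid points with $|\la\cdot\omega_0|\le r^2$ and $\dist(\la,\R\omega_0)\le r$. Choose $r\asymp s^{1/4}$ so that $cr^4\le|T|\le s$. Let $f$ be the $L^2$-normalized indicator of $\{\omega\in\Sp\mid|\omega-\omega_0|\le1/(2r)\}$. On this cap $|(\omega-\omega_0)\cdot\la|\le1$ for all $\la\in T$, so $|Ef|\ge c/r$ on $T$.

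Put $b_{i\la}=m^{-1/2}\inner{g_i}{u_\la}$. The lower bound, applied to $\phi_\la$, gives $|\Om|\sum_i|b_{i\la}|^2\ge c_1^2$. The adjoint of $\Ao\Wo|_{\C^T}$ has norm at most $c_2$. Applying it to the vector with $f$ in the $i$-th component and zeros elsewhere gives $\sum_{\la\in T}|b_{i\la}|^2|Ef(\la)|^2\le c_2^2$. Summing over $i$ yields $cr^2c_1^2\le mc_2^2$.
\end{proof}

A set $\La$ with $N=O(s^{3/2})$ points suffices in Theorem~\ref{thm:converse}. The logarithms in Theorem~\ref{thm:rates} and Corollary~\ref{cor:rip} therefore do not affect the comparison of exponents.

\section{Conclusion}

For single-frequency Born scattering in three dimensions with Gaussian source encoding, stable recovery of all $s$-sparse scatterers in a scene of polynomial size takes $s^{2/5+o(1)}$ experiments in the worst case, and $\ell^1$ regularization attains this number. The RIP takes $s^{1/2+o(1)}$ experiments. Between the two thresholds, the source condition and restricted injectivity hold for all sparse signals, although no choice of sources gives the RIP. An analysis based on these two conditions, as in \cite{GHS,EH}, can thus save a power of the sparsity on indirect data.

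We have not optimized the logarithms, and we do not know whether the factor $s^\eps$ can be removed. Our lower bound $s^{2/5}$ concerns Gaussian codes, and it remains open whether specially designed sources can do better. Multiple scattering and scatterers off the grid are not covered.

\end{document}
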